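# Routing Games with Distance-Based Uncertainty over Feasible States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meir and Parkes studied nonatomic routing by agents who guard against a factor-$r$ error in the edge loads. For affine costs, moderate values of $r$ improve welfare, and $r=2$ is optimal. Their agents, however, fear load vectors that no action profile produces. We let agents consider only loads that can occur, given that the demand of each type is known up to a factor $\sigma\le r$. The case $\sigma=r$ gives the original worst-case costs.

For affine costs and agents who share the same $r$ and $\sigma$, we determine the exact worst-case price of anarchy over multi-commodity networks. It is always at least $(r/\sigma)^2$. With known demand it increases strictly with $r$, and equals $r^2$ for $r\ge\sqrt2$. With known demand and a single commodity, the worst case is $\Theta(r)$ on series-parallel networks, and lies between $\Omega(r^{6/5})$ and $O(r^{3/2})$ on acyclic networks.

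## 1 Introduction

Selfish routing with affine costs can be worse than optimal routing by a factor of $4/3$ [Roughgarden and Tardos, 2002]. Meir and Parkes [2015] showed that uncertainty can remove this loss. In their model, an agent who sees a reference load $x_e$ on edge $e$ believes that the real load lies in $[x_e/r,\,rx_e]$, and picks a path of least *worst-case cost* (WCC). As $r$ grows from 1 to 2, the price of anarchy (PoA) falls from $4/3$ to 1. After that it grows linearly.

The motivation for the model is that agents do not know which routes the others take. Yet the worst case for every path is the load vector $rx$, which needs $r$ times as many agents as there are. Meir and Parkes note that their possible states need not be real ones, since the size of the population may also be unknown. Thus one parameter covers two kinds of doubt: how many agents travel, and where they go. A commuter may have little of the first and much of the second.

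We ask how far the welfare guarantees extend when the two are separated. We keep the factor $r$ on every edge, and also require a possible state to be an actual routing of demands that are within a factor $\sigma$ of the true ones.

As a first example, let a unit mass of agents choose between two links with costs $1$ and $z$, where $z$ is the load. In the original model with $r=2$ they split evenly, which is optimal. If they know that their total mass is 1, then a fully loaded link cannot get any worse, and it is an equilibrium for all of them to use the second link. Here knowledge only cancels the benefit. In larger networks it does harm, because flow conservation can protect a long path while leaving a short one exposed.

**Our contribution.** We consider WCC agents who all have the same $r$ and $\sigma$. Our first result is the exact worst-case PoA of affine games for all $1\le\sigma\le r$ (Theorem 1). It shows that uncertainty can improve on the bound of $4/3$ only if $r/\sigma<2/\sqrt3\approx1.155$. In other words, nearly all of the doubt must concern the number of agents. The construction extends to costs $az^d+b$. The value of $r$ that is optimal in the original model then gives a worst-case PoA of exactly $(d+1)^{d+1}$ when demand is known (Corollary 3).

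We then turn to symmetric (single-commodity) affine games with known demand. We construct acyclic networks whose PoA is superlinear in $r$ (Theorem 6), and prove that it is subquadratic on every acyclic network (Theorem 8). We do not determine the exact exponent. The worst-case values for affine costs are as follows.

| | Original model ($\sigma=r$) | Known demand ($\sigma=1$) |
|---|---|---|
| All games, $r=2$ | $1$ | $4$ |
| All games, large $r$ | $\Theta(r)$ | $r^2$ |
| Symmetric, acyclic | $\Theta(r)$ | $\Omega(r^{6/5})$ and $O(r^{3/2})$ |
| Symmetric, series-parallel | $\Theta(r)$ | $\Theta(r)$ |

The three longer proofs are in the Appendix.

## 2 Preliminaries

**Nonatomic routing games.** A game consists of a directed graph, a cost function $c_e$ for each edge, and finitely many agent types. Costs are nonnegative, nondecreasing and continuous. Type $i$ has mass $n_i$, and chooses among the simple paths from its source to its target. A game is *symmetric* if it has one type. We then call the terminals $s$ and $t$, and scale the mass to 1. A network is *series-parallel* if it is built from single edges by series and parallel composition.

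**Game states.** A state divides the mass of each type among its paths. It induces a load vector $x=(x_e)$, and we also write $x$ for the state. Path $P$ costs $c(P,x)=\sum_{e\in P}c_e(x_e)$. The social cost is $SC(x)=\sum_e x_ec_e(x_e)$, and its minimum is $OPT$. We assume $OPT>0$.

**Affine routing games.** In an affine game, $c_e(z)=a_ez+b_e$ with $a_e,b_e\ge0$. We write $SC=A+B$, where
$$A(x)=\sum_e a_ex_e^2,\qquad B(x)=\sum_e b_ex_e .$$
For a path $P$, let $a(P)=\sum_{e\in P}a_e$ and $b(P)=\sum_{e\in P}b_e$. Without uncertainty, every equilibrium of an affine game costs at most $\frac43OPT$ [Roughgarden and Tardos, 2002].

## 3 Introducing feasibility

Fix $1\le\sigma\le r$. In state $x$, a load vector $y$ is *possible* if

1. $x_e/r\le y_e\le rx_e$ for every edge $e$; and
2. $y$ is induced by some routing in which each type $i$ has mass in $[n_i/\sigma,\ \sigma n_i]$.

Let $S(x)$ be the set of possible load vectors. The first condition is that of Meir and Parkes, and the second is our addition. We say that demand is *known* if $\sigma=1$.

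### 3.1 Behavior and equilibria

**Worst-case cost.** An agent evaluates path $P$ by
$$W(P,x)=\max_{y\in S(x)}c(P,y).$$
We omit $x$ when it is clear. Since $\sigma x\in S(x)$,
$$c(P,\sigma x)\le W(P,x)\le c(P,rx).\tag{1}$$
For $\sigma=r$ we therefore recover the WCC game of Meir and Parkes. For $\sigma<r$, $W$ need not be a sum over edges.

**Equilibrium.** A state is an *equilibrium* if every path used by a type minimizes $W$ among the paths of that type. The set $S(x)$ is a linear image of a nonempty polytope with a fixed constraint matrix and a right-hand side that is affine in $x$. It thus varies continuously with $x$ [Hoffman, 1952]. Hence $W$ is continuous, and an equilibrium exists [Schmeidler, 1973].

The PoA of a game is the largest value of $SC(x)/OPT$ over its equilibria. Averaging (1) over all agents shows that an equilibrium $x$ and any state $y$ satisfy
$$\sum_e x_e\,c_e(\sigma x_e)\le\sum_e y_e\,c_e(rx_e).\tag{2}$$

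## 4 Equilibrium quality in general networks

Let $q(r,\sigma)$ be the supremum of the PoA over all affine games.

**Theorem 1.** *For all $1\le\sigma\le r$,*
$$q(r,\sigma)=\begin{cases}\dfrac{4}{4\sigma-r^2}&\text{if } r^2\le2\sigma,\\[2mm] \dfrac{r^2}{\sigma^2}&\text{if } r^2\ge 2\sigma\text{ and }\sigma\le2,\\[2mm] \dfrac{r^2}{4(\sigma-1)}&\text{if }\sigma\ge2.\end{cases}$$
*The supremum is the same over acyclic multi-commodity networks.*

Inequality (2) uses the lower end of (1) for the paths that agents take, and the upper end for the paths that they should take. The next lemma shows that both ends can be approached at once, even though the two families of paths use the same congestible edges.

**Lemma 2.** *Let $d\ge1$ be an integer. Let $\tau>0$ and $\beta,\beta'\ge0$ satisfy $\sigma^d+\beta\le\tau r^d+\beta'$. For every $\epsilon>0$ there is a game on an acyclic network with PoA at least*
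$$\frac{1+\beta}{\tau^{d+1}+\beta'}-\epsilon .$$
*Each of its cost functions is either $z^d$ or a constant, and all the constants are zero if $\beta=\beta'=0$.*

*Proof of Theorem 1.* For the lower bound, apply Lemma 2 with $d=1$. In the three cases, take $(\tau,\beta,\beta')$ to be
$$\Big(\frac r2,\ 0,\ \sigma-\frac{r^2}2\Big),\qquad\Big(\frac\sigma r,\ 0,\ 0\Big),\qquad\Big(\frac{2(\sigma-1)}r,\ \sigma-2,\ 0\Big).$$

The upper bound is a standard smoothness argument. Let $x$ be an equilibrium and $y$ an optimum. For any $\lambda\ge1$ with $\lambda\sigma>1$, (2) gives
$$\begin{aligned}SC(x)&\le A(x)+B(x)+\lambda\Big(r\sum_ea_ex_ey_e+B(y)-\sigma A(x)-B(x)\Big)\\&\le\sum_ea_e\big(\lambda rx_ey_e-(\lambda\sigma-1)x_e^2\big)+\lambda B(y)\\&\le\frac{\lambda^2r^2}{4(\lambda\sigma-1)}A(y)+\lambda B(y).\end{aligned}$$
In the three cases take $\lambda=4/(4\sigma-r^2)$, $\lambda=2/\sigma$ and $\lambda=1$. The first choice is at least 1 because $4\sigma-r^2\le4\sigma-\sigma^2\le4$. In each case the coefficient of $A(y)$ is the claimed value, and it is at least $\lambda$. ∎

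**Corollary 3.** *Let $d\ge1$ be an integer.*

1. *Over games with costs $a_ez^d$, the supremum of the PoA is $(r/\sigma)^{d(d+1)}$.*
2. *Over games with costs $a_ez^d+b_e$, if $\sigma=1$ and $r^{d(d+1)}\ge d+1$, the supremum is $r^{d(d+1)}$.*

*Proof.* Both lower bounds follow from Lemma 2 with $\tau=(\sigma/r)^d$ and $\beta=\beta'=0$. For the upper bounds, redefine $A(x)=\sum_ea_ex_e^{d+1}$.

For the first part, (2) and Hölder's inequality give $\sigma^dA(x)\le r^dA(x)^{d/(d+1)}A(y)^{1/(d+1)}$.

For the second, multiply (2) by $d+1$ and use $(d+1)r^dx_e^dy_e\le d\,x_e^{d+1}+r^{d(d+1)}y_e^{d+1}$. This gives
$$(d+1)SC(x)\le d\,SC(x)+r^{d(d+1)}A(y)+(d+1)B(y).\qquad∎$$

By the first part, $q(r,\sigma)\ge(r/\sigma)^2$. Without uncertainty, the equilibria of games with costs $a_ez^d$ are optimal. So whenever $\sigma<r$, there are games in which uncertainty creates inefficiency where there was none.

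For the second part, take $r=(d+1)^{1/d}$. In the original model the agents then perceive marginal social costs and play optimally. With known demand the worst-case PoA is $(d+1)^{d+1}$, which is 3125 for quartic costs.

## 5 Symmetric games with known demand

Throughout this section games are symmetric and affine, the network is acyclic, $\sigma=1$ and $r>1$.

It helps to think of the worst case as chosen by an adversary. Call a unit $s$–$t$ flow $f$ *admissible* if $0\le f_e\le(r+1)x_e$ for all $e$, and define
$$H(P)=\max\Big\{\sum_{e\in P}a_ef_e:\ f\text{ admissible}\Big\}.$$

**Lemma 4.** $\displaystyle W(P)=b(P)+\frac1r\sum_{e\in P}a_ex_e+\Big(1-\frac1r\Big)H(P)$.

*Proof.* In an acyclic network, the load vectors of states are exactly the unit flows. Write $y=\frac1rx+(1-\frac1r)f$. Then $y$ satisfies the conservation constraints if and only if $f$ does. Also, $x/r\le y\le rx$ is equivalent to $0\le f\le(r+1)x$. ∎

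**Series-parallel networks.** Here the adversary can attack all edges of a path at once, and the PoA stays linear.

**Proposition 5.** *With known demand, the supremum of the PoA over symmetric affine games on series-parallel networks lies in $[r/4,\ 4r/3]$.*

*Proof.* Fix a path $P$ and a flow $x$. For any $\theta$ between 0 and the value of $x$, there is a flow of value $\theta$, bounded by $x$, that puts $\min(x_e,\theta)$ on every $e\in P$. This follows by induction on the network. A series composition is immediate. In a parallel composition, send as much of $\theta$ as possible through the component containing $P$.

Taking $\theta=1/(r+1)$ and rescaling gives an admissible flow with $f_e=\min((r+1)x_e,1)$ on all of $P$, which is the most possible. Hence $W(P)=\sum_{e\in P}(w_ea_ex_e+b_e)$, where $w_e\in[1,r]$ does not depend on $P$. An equilibrium $x$ is therefore an ordinary equilibrium for the costs $w_ea_ez+b_e$. These lie between $c_e$ and $rc_e$, so $SC(x)\le\frac43r\cdot OPT$.

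For the lower bound, take $K=\lceil r\rceil$ parallel links of cost $2Kz/r$ and one more of cost 1. Put load $1/(2K)\le1/(r+1)$ on each of the first $K$ links, and $1/2$ on the last. Then $W=1$ on every link, $SC\ge1/2$, and $OPT\le2/r$. ∎

**A superlinear lower bound.** In the classical model, parallel links are as bad as any network [Roughgarden, 2003]. Meir and Parkes ask whether this also holds for WCC agents. Once demand is known, it fails by a polynomial factor, even with one commodity.

**Theorem 6.** *With known demand, for every sufficiently large $r$ there is a symmetric affine game on an acyclic network whose PoA is $\Omega(r^{6/5})$.*

In the construction, agents travel along lines in a layered lattice. A line is the only loaded route between any two of its points, and the links along it carry very little flow. The adversary can therefore flood only about one congestible edge of a line, although the line has many. There are also free shortcuts, which the optimum uses. Each shortcut lets the adversary flood one more edge, and this keeps the agents away from them.

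**A subquadratic upper bound.** The next lemma limits how well a single flow can protect its own paths. It holds in every state. Call an edge *light* if $x_e\le r^{-1/2}$.

**Lemma 7.** *Let $\mu$ be a probability distribution on the $s$–$t$ paths of an acyclic network, and let $x$ be its load vector. Then*
$$\mathbb E_{P\sim\mu}H(P)\ \ge\ \frac{\sqrt r}{6}\sum_{e\text{ light}}a_ex_e^2 .$$

**Theorem 8.** *With known demand, every symmetric affine game on an acyclic network has PoA at most $13r^{3/2}$.*

*Proof.* For $r<2$, Theorem 1 bounds the PoA by 4, so let $r\ge2$. Let $x$ be an equilibrium, and let $W^*$ be the common worst-case cost of its used paths. By (1), $A(x)\le SC(x)\le W^*$. By Lemmas 4 and 7,
$$\sum_{e\text{ light}}a_ex_e^2\le\frac{12\,W^*}{\sqrt r}.$$
No possible load on $e$ exceeds $g_e=\min(rx_e,1)$. We have $g_e^2\le r^2x_e^2$ on light edges, and $g_e^2\le1\le rx_e^2$ on the others. Thus
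$$\sum_ea_eg_e^2\le12r^{3/2}W^*+rW^*\le13r^{3/2}W^*.$$
Every path $Q$ satisfies $W^*\le\sum_{e\in Q}(a_eg_e+b_e)$. Averaging over the paths of an optimum $y$ and applying Cauchy–Schwarz,
$$W^*\le\sqrt{13r^{3/2}W^*A(y)}+B(y)\le\tfrac12W^*+\tfrac{13}2r^{3/2}A(y)+B(y).$$
Hence $SC(x)\le W^*\le13r^{3/2}\,OPT$. ∎

## 6 Discussion

**Related work.** The closest work is that of Meir and Parkes [2015], who introduced the model and proved the lower bounds of Theorem 1 for $\sigma=r$. Matching upper bounds for that case appear in Meir and Parkes [2018], so our theorem is new only for $\sigma<r$. Sekar et al. [2017] show that in the original model no $r\in[1,2]$ increases the equilibrium cost of any affine game. For populations with several uncertainty levels they prove the upper bound $4/(4r_{\min}-r_{\max}^2)$, which has the same form as our first case. In all of this work, worst-case costs are sums over edges.

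With known demand and affine costs, our equilibria are $r$-approximate equilibria of the base game. For $r\ge2$, the upper bound $r^2$ therefore also follows from Christodoulou et al. [2011], who treat higher degrees as well. Kleer and Schäfer [2016] and Cheng and Jiang [2026] compare perturbed or approximate equilibria with exact ones, and also find that topology matters. Lower bounds in those settings may choose the agents' errors freely. They do not transfer to ours, where the network and the state determine what agents perceive.

Ordóñez and Stier-Moses [2010] study robust equilibria with nonadditive path costs, in which the uncertainty is an exogenous delay. Ashlagi et al. [2006] show that ignorance of the number of players can benefit players in atomic resource selection games. Theorem 1 measures a related effect in networks.

**Unique paths.** Obtaining unique paths from lattice directions in convex position is a known technique [Hesse, 2003; Coppersmith and Elkin, 2006], and both of our constructions use it. What we add is the use of such paths to shield agents from rerouted traffic, and the devices that make the shielded flow an equilibrium.

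The proof of Lemma 7 was suggested by the $O(n^{2/3}p^{2/3}+n+p)$ bound on the size of a system of $p$ paths on $n$ nodes with no short detours [Abboud and Bodwin, 2018; Bodwin et al., 2023]. It is a weighted, fractional counterpart of that counting argument, and uses the standard decomposition of a dual solution into threshold cuts.

### 6.1 Conclusions

For affine costs, the worst-case welfare gain from distance-based uncertainty depends on doubt about the volume of traffic. Such doubt inflates the congestion on all paths alike, and so acts as a toll. Doubt about routes can inflate some paths and spare others, and in multi-commodity networks it does as much damage as inequality (1) allows.

Several questions remain. The exponent for symmetric acyclic games is only confined to $[6/5,\,3/2]$, and the constant in our lower bound is very small. Theorem 8 does not cover networks with cycles. Our lower bounds concern the worst equilibrium and say nothing about the best one. Finally, Lemma 2 uses many auxiliary types that pay nothing, and it would be interesting to know how few types suffice.

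# Appendix

## I Proofs for general networks

**Lemma 2.** *If $\sigma^d+\beta\le\tau r^d+\beta'$, then for every $\epsilon>0$ some acyclic game has PoA at least $(1+\beta)/(\tau^{d+1}+\beta')-\epsilon$. Its costs are $z^d$ and constants, and the constants vanish if $\beta=\beta'=0$.*

*Proof.* By increasing $\tau$ slightly, we may assume that $\tau$ is rational and that the inequality is strict. Choose integers $p,m\ge2$ with $m/p=\tau$, and an integer $D$, so large that
$$\sigma^d+\beta+d\,r^d\Big(\frac\sigma p+\frac1D\Big)<\tau r^d+\beta'.\tag{3}$$
Let $M$ be a further integer, which will tend to infinity. Let $\mathbf e_1,\dots,\mathbf e_D$ be the unit vectors of $\mathbb Z^D$.

*The network.* For each $(v,h)\in\{1,\dots,M\}^D\times\mathbb Z_m$ there is a *site*, which is an edge of cost $z^d$ with its own tail and head. The sites with a given $h$ form *sheet* $h$.

A *connector* runs from the head of one site to the tail of another. For each $j\le D$ we add the following, whenever both sites exist:

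- a *straight* connector from $(v,h)$ to $(v+m\mathbf e_j,\,h)$, of constant cost $\beta$;
- a *skew* connector from $(v,h)$ to $(v+p\mathbf e_j,\,h+1)$, of constant cost $\beta'/\tau$.

Each sheet $h$ has two more vertices $s_h,t_h$, joined by a direct edge of cost zero. Each site of the sheet has two *ramps*, one from $s_h$ to its tail and one from its head to $t_h$. A ramp is a path of two zero-cost edges with a private middle vertex.

Connectors increase the coordinate sum of $v$, no edge enters $s_h$, and no edge leaves $t_h$. So the network is acyclic.

*The agents.* There are three kinds of types.

- *Travellers.* For each site $(v,h)$ and each $j$ such that the site $(v+pm\mathbf e_j,h)$ exists, a mass of $1/(pD)$ travels from the head of the first site to the head of the second.
- *Reserves.* For each $h$, a mass of $r$ travels from $s_h$ to $t_h$.
- *Captives.* Each ramp edge has a type of mass 1 whose terminals are the ends of that edge. Each site also has such a type, with a mass fixed below. A captive has only one path.

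A traveller cannot use ramps, or connectors in a direction other than $j$. If her path has $\alpha$ straight and $\alpha'$ skew connectors, then $\alpha m+\alpha'p=pm$ and $m\mid\alpha'$. So she has exactly two paths. The *straight path* $P$ has $p$ sites, all in one sheet. The *skew path* $Q$ has $m$ sites, one in each sheet.

Let $x$ be the state in which travellers go straight and reserves take their direct edges. At most $p$ traveller types use a given straight connector, so its load is at most $1/D$. At most $pD$ traveller types use a given site, for a total mass of at most 1. We choose the captive mass of each site so that its load in $x$ is exactly 1, and omit captive types of mass zero.

*The straight path is protected.* Let $P$ lie in sheet $h$. Take $y\in S(x)$, together with a routing that induces it. Skew connectors are empty in $x$, and so also in $y$. Thus all travellers go straight, and travellers and captives together put at most $\sigma$ on each site. The remaining load $g_e$ on a site $e$ of $P$ comes from the reserve of sheet $h$.

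Without skew connectors, the only route between two sites of $P$ follows $P$. So a reserve path that visits $k\ge1$ sites of $P$ uses at least $k-1$ connectors of $P$. The reserve has mass at most $\sigma r$, and each of the $p$ connectors of $P$ has load at most $r/D$ in $y$. Summing over the sites of $P$,
$$\sum_e g_e\le\sigma r+\frac{pr}D .$$
Since $y_e\le\min(r,\sigma+g_e)$, we have $y_e^d\le\sigma^d+d\,r^{d-1}g_e$. Hence $W(P)/p$ is at most the left side of (3).

*The skew path is exposed.* Start from the routing $\sigma x$. In each sheet, move a mass of $r-\sigma$ of the reserve from its direct edge to the route that passes through the site of $Q$ and its two ramps.

This site and its four ramp edges now have load $r$, against 1 in $x$. The direct edge has load $\sigma r-r+\sigma\in[1,r^2]$, against $r$ in $x$. All other loads are $\sigma x_e$. The resulting vector is possible, so
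$$W(Q)\ge m\big(r^d+\beta'/\tau\big)=p\,(\tau r^d+\beta').$$
By (3), travellers strictly prefer $P$. Reserves have worst-case cost zero, and captives have no choice. Thus $x$ is an equilibrium.

*The social cost.* Let $K=mM^D$ be the number of sites. Call a site *interior* if all coordinates of $v$ lie in $(pm,\,M-pm]$. As $M\to\infty$, all but $o(K)$ sites are interior, and the total mass of travellers is $(1-o(1))K/p$. So $SC(x)=(1+\beta-o(1))K$.

An interior site lies on exactly $pD$ straight paths, so it has no captives. It also lies on exactly $mD$ skew paths. If all travellers switch to their skew paths, interior sites have load $\tau$, and other sites have load at most $1+\tau$. Hence $OPT\le(\tau^{d+1}+\beta'+o(1))K$. ∎

## II Proofs for symmetric games

**Theorem 6.** *With known demand, for every sufficiently large $r$ there is a symmetric affine game on an acyclic network whose PoA is $\Omega(r^{6/5})$.*

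*Proof.* Let $\ell=2^k$ be the largest power of two with $10^9\ell^5\le r$. We assume that $r$ is large enough that $k\ge1$. Set
$$D=100\ell,\qquad\Delta=2D+1,\qquad M_1=2500\ell^2,\qquad M_2=\Big\lfloor\frac{r+1}{2M_1}\Big\rfloor .$$
Let $\Gamma=\mathbb Z_{M_1}\times\mathbb Z_{M_2}$ and $N=|\Gamma|$. Then $M_2\ge2\cdot10^5\ell^3$ and $2N\le r+1\le4N$.

*The network.* The network is layered, with blocks $B_{-k},\dots,B_k$ in this order. Block $B_i$ consists of $2^{k-|i|}$ consecutive layers, each of *weight* $4^{-|i|}$. Consecutive blocks are separated by nine layers of weight zero. The number of layers is $L=3\ell-2+18k\le12\ell$, so
$$M_1>2DL,\qquad M_2>D^2L,\qquad L\le\Delta/2.\tag{4}$$

Each layer has one *site* for every $g\in\Gamma$. A site is an edge of cost $az$, where $a$ is the weight of its layer. The source has a zero-cost edge to every site of the first layer, and every site of the last layer has a zero-cost edge to the target. The remaining edges run from the head of one site to the tail of another.

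- *Connectors.* For each *direction* $j\in\{-D,\dots,D\}$, site $g$ is joined to site $g+(j,j^2)$ of the next layer. Connectors leaving the last layer of $B_0$ have constant cost $1/16$. All others cost zero.
- *Jumps.* Site $g$ in any layer of $B_i$ is joined to site $g+(0,2D^2)$ in every layer of $B_{i+1}$, at cost zero. A jump advances by at least ten layers.

Every $s$–$t$ path visits every block. A *line* is an $s$–$t$ path without jumps whose connectors all have the same direction. Let $x$ be the uniform distribution over the $N\Delta$ lines.

In $x$, sites and edges at the terminals have load $1/N$, connectors have load $1/(N\Delta)$, and jumps are empty. Since $(r+1)/N\ge1$, a unit flow is admissible exactly when it avoids jumps and puts at most
$$\kappa=\frac{r+1}{N\Delta}\in\Big[\frac2\Delta,\ \frac4\Delta\Big]$$
on each connector.

*Step 1: every line $P$ satisfies*
$$H(P)\le\kappa\,a(P)+(1-\kappa).\tag{5}$$

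Let $P$ have direction $j$, and suppose that connectors with directions $j_1,\dots,j_n$ lead from one site of $P$ to another. Then $\sum_i(j_i,j_i^2)=n(j,j^2)$ in $\Gamma$. By (4), this equality also holds in $\mathbb Z^2$. It follows that $\sum_i(j_i-j)^2=0$. So a path without jumps meets the sites of $P$ in one interval, and follows $P$ throughout that interval.

Fix a site $o$ of $P$ in $B_0$. It has weight 1. Assign to every other site of $P$ the adjacent connector of $P$ on the side facing $o$. In any interval of $P$, every site except the one nearest to $o$ has its assigned connector inside the interval. The exceptional site has weight at most 1.

Decompose an admissible flow into paths. The exceptional sites contribute at most 1 in total. Each assigned connector carries at most $\kappa$, so the other sites contribute at most $\kappa(a(P)-1)$. This proves (5).

*Step 2: a lower bound for any path.* Let $R$ be an $s$–$t$ path with $m\ge0$ jumps. They cut $R$ into $m+1$ segments. Choose one site in each segment, and call these sites $o_0,\dots,o_m$ in order. We claim that
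$$H(R)\ge\kappa\,a(R)+(1-\kappa)\sum_{i=0}^m a_{o_i}.\tag{6}$$

For each direction $j$ we build an $s$–$t$ path $T_j$ that has no jumps and passes through all of $o_0,\dots,o_m$. Before $o_0$ and after $o_m$, it uses direction $j$. By Lagrange's four-square theorem, write
$$D^2-j^2=w_1^2+w_2^2+w_3^2+w_4^2,\qquad w_1,\dots,w_4\in\{0,\dots,D\}.$$
Between $o_{i-1}$ and $o_i$, the path $R$ uses some connectors, with directions $j_1,\dots,j_n$, and one jump, which advances by $\nu\ge10$ layers. On this stretch $T_j$ uses the directions
$$j;\quad j_1,\dots,j_n;\quad\underbrace{0,\dots,0}_{\nu-10};\quad w_1,-w_1,\dots,w_4,-w_4;\quad-j .$$
These are $n+\nu$ steps. The steps other than $j_1,\dots,j_n$ have total displacement $(0,2D^2)$, so $T_j$ arrives at $o_i$.

The paths $T_j$ share no connector. Before $o_0$, after $o_m$, and on the first and last step of each stretch, their directions differ. At any other step, consider the head of the connector if it is one of the steps $-w_1,\dots,-w_4$, and the tail otherwise. Its first coordinate is $j$ plus a quantity that does not depend on $j$. Since $M_1>2D$, different values of $j$ give different connectors.

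Let $R'$ be obtained from $R$ by replacing each jump with connectors in directions $D,-D,0,\dots,0$. This path contains all sites of $R$. It shares a connector with at most $L\le\Delta/2$ of the paths $T_j$. Send $\kappa$ along $R'$, and divide $1-\kappa$ equally among the $T_j$ that share no connector with $R'$. Each of them gets at most $2/\Delta\le\kappa$, so the flow is admissible. This proves (6).

*Step 3: $x$ is an equilibrium.* For a jump $J$, let $\omega(J)$ be the smaller of the weights of the two blocks that it joins. Given a path $R$, let $\omega$ be the sum of $\omega(J)$ over its jumps.

Exactly one segment of $R$ meets $B_0$. In that segment choose a site of $B_0$. In each earlier segment choose the last site, and in each later segment choose the first. Apart from the site in $B_0$, we have chosen the lower-weight end of every jump. Thus $\sum_ia_{o_i}=1+\omega$.

Compare $R$ with a line $P$. A jump $J$ skips at most $\ell$ layers of weight $\omega(J)$ and at most $\ell$ layers of weight $4\omega(J)$. So $a(P)-a(R)\le5\ell\omega$. The path $R$ avoids the constant cost only if it jumps from $B_0$ to $B_1$, and that jump has $\omega(J)=1/4$. So $b(P)-b(R)\le\omega/4$. By Lemma 4, (5) and (6),
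$$W(R)-W(P)\ \ge\ \omega\Big[\Big(1-\frac1r\Big)(1-\kappa)-5\ell\Big(\frac1{rN}+\kappa\Big)-\frac14\Big].$$
We have $1/(rN)\le\kappa\le1/(50\ell)$, so the bracket is at least $\frac12-\frac15-\frac14>0$. Hence every line minimizes $W$.

*Step 4: the social cost.* Every line pays the constant cost, so $SC(x)\ge1/16$.

For comparison, choose a uniformly random starting site and a uniformly random layer in each block, and move between blocks by jumps only. This is a valid routing, since $B_{-k}$ is the first layer and $B_k$ is the last. Each of the $N2^{k-|i|}$ sites of $B_i$ gets load $1/(N2^{k-|i|})$. Therefore
$$OPT\le\sum_{i=-k}^k\frac{4^{-|i|}}{N2^{k-|i|}}<\frac3{N\ell}.$$
The PoA is at least $N\ell/48$. Since $N\ge r/4$ and $\ell=\Theta(r^{1/5})$, this is $\Omega(r^{6/5})$. ∎

**Lemma 7.** *Let $\mu$ be a probability distribution on the $s$–$t$ paths of an acyclic network, with load vector $x$. Then $\mathbb E_{P\sim\mu}H(P)\ge\frac{\sqrt r}6\sum_{e\text{ light}}a_ex_e^2$.*

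*Proof.* Let $\delta=r^{-1/2}$. Set $a_e=0$ on all edges that are not light, which cannot increase $H$. Write $A=\sum_ea_ex_e^2$. We must show that $A\le6\delta\,\mathbb EH(P)$.

*Duality.* For each path $P$, linear programming duality gives a function $\pi_P$ on the vertices such that
$$H(P)=\pi_P(t)-\pi_P(s)+(r+1)\sum_ex_e\big(a_e\mathbf 1[e\in P]-\partial_P(e)\big)^+,$$
where $\partial_P(e)=\pi_P(\text{head of }e)-\pi_P(\text{tail of }e)$. Define
$$T_P=(\pi_P(t)-\pi_P(s))^+,\qquad U_P=\sum_ex_e\,(-\partial_P(e))^+,\qquad V_P=\sum_{e\in P}x_e\big(a_e-\partial_P(e)^+\big)^+.$$
The sum in the expression for $H(P)$ equals $U_P+V_P$. Also, $\pi_P(t)-\pi_P(s)=\sum_ex_e\partial_P(e)\ge-U_P$, and so $\pi_P(t)-\pi_P(s)\ge T_P-U_P$. Hence
$$H(P)\ge T_P+r\,(U_P+V_P).\tag{7}$$

*Levels.* Given $P$ and a real *level* $\lambda$, call a vertex $v$ *high* if $\pi_P(v)>\lambda$, and *low* otherwise. An edge from a low vertex to a high one is an *ascent*. An edge from a high vertex to a low one is a *descent*. Let $u(P,\lambda)$ be the expected number of descents on a path $X\sim\mu$. Then
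$$\int u(P,\lambda)\,d\lambda=U_P.\tag{8}$$

Consider triples $(P,e,h)$ with $e\in P$ and $0\le h<a_e$, under the measure $\mu(P)\,x_e\,dh$. Their total measure is $A$. The level of a triple is $\pi_P(\text{tail of }e)+h$. When we discuss a triple, the words high, low, ascent and descent refer to $P$ and this level.

If $e$ is an ascent, let $Z(P,e,h)$ be the set of $s$–$t$ paths that have no descent and that contain a high vertex lying on $P$ before $e$. We call the triple

- *flat*, if $e$ is not an ascent;
- *early*, if $e$ is an ascent and $\mu(Z(P,e,h))<\delta$;
- *late*, if $e$ is an ascent and $\mu(Z(P,e,h))\ge\delta$.

We bound the measure of each kind.

*Flat triples.* A triple is flat exactly when $h\ge\partial_P(e)$. So the flat triples have measure $\mathbb EV_P$.

*Early triples.* Fix $P$ and $\lambda$. Let $K$ be the set of edges of $P$ that form an early triple at level $\lambda$. Suppose that $K$ is nonempty, and let $e^*$ be its last edge along $P$. We bound $\sum_{e\in K}x_e=\mathbb E_{X\sim\mu}|X\cap K|$.

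If $X$ has $n\ge1$ descents, then it has at most $n+1\le2n$ ascents. Such paths contribute at most $2u(P,\lambda)$.

If $X$ has no descent, then it contains at most one edge of $K$, and it can contain one only if $\pi_P(s)\le\lambda<\pi_P(t)$. It contains $e^*$ with probability at most $\delta$, because $a_{e^*}>0$ and so $e^*$ is light. If it contains an earlier edge of $K$, then it contains the head of that edge, which is a high vertex on $P$ before $e^*$. Then $X$ belongs to the set $Z$ of the triple formed by $e^*$, which has probability below $\delta$. Thus
$$\sum_{e\in K}x_e\le2u(P,\lambda)+2\delta\,\mathbf 1[\pi_P(s)\le\lambda<\pi_P(t)].$$
Integrate over $\lambda$ using (8), and average over $P$. The early triples have measure at most $2\,\mathbb EU_P+2\delta\,\mathbb ET_P$.

*Late triples.* Call a path $P'$ a *witness* for a late triple $(P,e,h)$ if $P'$ contains $e$ and visits a high vertex before $e$. Let $w(P,e,h)$ be the $\mu$-probability of the set of witnesses, and set $w=0$ for triples that are not late.

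Fix $P$ and a level. On any path $P'$, the number of ascents that come after a high vertex is at most the number of descents. So by (8),
$$\mathbb E_P\sum_{e\in P}\int_0^{a_e}w(P,e,h)\,dh\ \le\ \mathbb EU_P.\tag{9}$$

Now fix $e$ and $h$. Let $\mathcal L$ be the set of paths $P$ for which $(P,e,h)$ is late, let $m(e,h)=\mu(\mathcal L)$, and abbreviate $Z_P=Z(P,e,h)$.

Suppose that $P,P'\in\mathcal L$ and $X\in Z_P\cap Z_{P'}$. Then $X$ contains a vertex $v$ that lies on $P$ before $e$ and is high for $(P,e,h)$. It also contains a vertex $v'$ with the same properties for $P'$. If $v$ is no later than $v'$ on $X$, then $v'$ is high for $(P,e,h)$, since $X$ has no descent for that triple. In this case $P'$ is a witness for $(P,e,h)$. Otherwise, by symmetry, $P$ is a witness for $(P',e,h)$. Therefore
$$\sum_{P,P'\in\mathcal L}\mu(P)\mu(P')\,\mathbf 1[Z_P\cap Z_{P'}\ne\emptyset]\ \le\ 2\sum_{P\in\mathcal L}\mu(P)\,w(P,e,h).\tag{10}$$

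To bound the left side from below, define
$$F(X)=\sum_{P\in\mathcal L}\mu(P)\frac{\mathbf 1[X\in Z_P]}{\mu(Z_P)},$$
so that $\mathbb E_XF=m(e,h)$. Since $\mu(Z_P\cap Z_{P'})\le\mu(Z_P)$ and $\delta\le\mu(Z_{P'})$,
$$\mathbf 1[Z_P\cap Z_{P'}\ne\emptyset]\ge\delta\,\frac{\mu(Z_P\cap Z_{P'})}{\mu(Z_P)\,\mu(Z_{P'})}.$$
The left side of (10) is thus at least $\delta\,\mathbb E_XF^2\ge\delta\,m(e,h)^2$. Sum over $e$, integrate over $h$, and apply (9):
$$\sum_e\int_0^{a_e}m(e,h)^2\,dh\le\frac2\delta\,\mathbb EU_P .$$
Using $x_em\le\frac12x_e^2+\frac12m^2$, the measure of the late triples is
$$\sum_e\int_0^{a_e}x_e\,m(e,h)\,dh\ \le\ \frac A2+\frac1\delta\,\mathbb EU_P .$$

*Conclusion.* Add the three bounds. Since $2+1/\delta\le3\sqrt r=3\delta r$, (7) gives
$$\frac A2\le\mathbb E\Big[2\delta T_P+\Big(2+\frac1\delta\Big)U_P+V_P\Big]\le3\delta\,\mathbb E\big[T_P+r(U_P+V_P)\big]\le3\delta\,\mathbb EH(P).\qquad∎$$
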